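# The Exact Bias–Variance Trade-Off in Subsampling Metropolis–Hastings: The Optimal Subsample Size Is of Order $n^{3/5}E^{2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest subsampling Metropolis–Hastings (MH) algorithm estimates the log-likelihood ratio of $n$ observations from $m$ of them. Given a budget of $E$ epochs, existing theory chooses $m$ by minimizing an upper bound on the mean squared error (MSE). That bound is informative only when $m$ exceeds $n$. We determine the MSE itself when $m\to\infty$ and $m=o(n)$, for smooth posterior expectations in regular models with a concave log-likelihood. The bias is $\beta/m$, where $\beta$ is a skewness of the score. The variance is of order $1/(nE)$, and its leading constant depends on neither the subsample size nor the proposal scale. The trade-off therefore appears only in a second-order term, which we compute explicitly. When $\beta\ne0$ and this term is positive, the optimal subsample size is $m^\star\sim Cn^{3/5}E^{2/5}$, and the minimal MSE decays as $E^{-1}$. Finally, we prove that in every dimension a suitably scaled exact MH algorithm has a strictly smaller leading constant at the same budget.

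**Keywords:** approximate MCMC; subsampling; mean squared error; Edgeworth expansion; Poisson equation

**MSC:** 65C05; 60J22; 62F15

## 1. Introduction

Each iteration of the Metropolis–Hastings (MH) algorithm reads the whole dataset, and many methods try to avoid this cost by subsampling. Some enlarge the subsample until the acceptance decision is reliable [1,2]. Others keep the subsample in the state of the chain, which gives an explicit invariant distribution that can be compared with the posterior [3,4]. Still others use bounds on the likelihood to remain exact [5,6]. The most direct method draws a fresh subsample of fixed size and inserts the resulting estimate into the acceptance probability. Its invariant distribution has no known closed form, and the chain need not be reversible.

This direct method has mainly been studied as a small perturbation of the exact chain [7,8]. Liu [9] bounds its mean squared error (MSE) in terms of the subsample size $m$, the data size $n$, and the number of epochs $E$. For proposals on the scale of the posterior, the bound is minimized at $m$ of order $nE^{1/2}$, where it has order $E^{-1/2}$. Nicholls et al. [10] obtain a bias of order $1/m$ by coupling, for a fixed target as $m\to\infty$. Both analyses concern small noise in the estimated log-likelihood ratio. That noise has standard deviation of order $\sqrt{n/m}$, so it is large when only a small fraction of the data is read. In the other direction, Johndrow et al. [11] give general lower bounds on the cost of accurate subsampling chains, but these identify neither the error nor the best $m$.

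This study asks whether there is still a bias–variance trade-off when $m\ll n$, and where its optimum lies. We answer with an asymptotic equality for the MSE, valid for every budget $E\ge1$. To first order, reducing $m$ does not reduce the variance: the additional iterations are offset by a wider and slower chain. Negrea et al. [12] prove a comparable first-order insensitivity to tuning for averaged stochastic gradient algorithms. Locating the optimum requires two finer quantities. One is the bias, which comes from the classical gap between the mean and the median of a sum [13]. The other is the second term of the variance. Together they give $m^\star\asymp n^{3/5}E^{2/5}$.

The paper is organized as follows. Section 2 states the expansion, optimizes it, and applies it to logistic regression. Section 3 compares the approximate and exact algorithms. Section 4 concludes, and Appendix A contains the proofs.

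## 2. Exact Optimization of the Approximate MH

We first describe the algorithm and the model. We then analyze one transition and pass to the error of a complete run.

### 2.1. Algorithm and Assumptions

Let $\ell_i(\theta)=\log p(x_i\mid\theta)$ for $\theta\in\mathbb R^d$, with $d$ fixed. Let $\Pi$ be the posterior under a prior $p(\theta)$. The data are treated as deterministic, and all limits are taken as $n\to\infty$.

**Assumption 1.** *The functions $\ell_i$ are $C^3$, with derivatives of orders one to three bounded uniformly in $i$, $n$, and $\theta$. Their sum is concave, and $\log p(\theta)$ is Lipschitz.*

**Assumption 2.** *The likelihood has a maximizer $\hat\theta_n\to\theta_0$, and $I_n=-n^{-1}\sum_i\nabla^2\ell_i(\hat\theta_n)$ converges to a positive definite matrix $I$. The standardized scores $S_i=I_n^{-1/2}\nabla\ell_i(\hat\theta_n)$ satisfy*
$$\frac1n\sum_{i=1}^nS_iS_i^\top=\mathrm{Id}+O(n^{-1/2}).$$
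*Their empirical distribution converges weakly to the law of a random vector $S$. If $d=1$, then $S$ is non-lattice.*

From the state $\theta$, the approximate algorithm proposes
$$\theta'=\theta+\lambda n^{-1/2}I_n^{-1/2}Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}),\tag{1}$$
where $\lambda>0$ is fixed. It draws $U_1,\dots,U_m$ independently and uniformly from $\{1,\dots,n\}$ and accepts with probability
$$1\wedge\frac{p(\theta')}{p(\theta)}\exp\Big(\frac nm\sum_{j=1}^m\big[\ell_{U_j}(\theta')-\ell_{U_j}(\theta)\big]\Big).$$

We follow the conventions of [9]. An iteration costs $2m$ likelihood evaluations, so $E$ epochs allow $K=\lfloor nE/(2m)\rfloor$ iterations. The chain starts from its invariant distribution. We estimate $\Pi f$ by $\widehat\Pi f=K^{-1}\sum_{t=0}^{K-1}f(\theta^{(t)})$, where $f$ is a fixed $C^2$ function with bounded second derivatives. Throughout,
$$m\to\infty,\qquad m/n\to0,\qquad E=E_n\ge1.\tag{2}$$

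### 2.2. Expansion of the Bias and the Variance

Set
$$\delta=\sqrt{m/n},\qquad\eta=m^{-1/2},\qquad h=\lambda\delta,\qquad y=\sqrt m\,I_n^{1/2}(\theta-\hat\theta_n).$$
In these coordinates the proposal is $y+hZ$. Let $P$ be the transition kernel, and let $a(y,z)$ be the acceptance probability given $Z=z$, averaged over the subsample. Write $r=|z|$ and $u=z/r$. Let $\xi$ be an independent standard exponential variable, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Positive constants $c,C$ may change between occurrences but do not depend on $n$, $m$, or $E$.

The first lemma compares $a$ with its Gaussian counterpart
$$a_0(y,z)=\mathbb E\,\Phi\Big(-u\cdot y-\frac{hr}2+\frac{\delta\xi}{\lambda r}\Big).$$

**Lemma 1.** *For all $y$ and $z\neq0$,*
$$|a(y,z)-a_0(y,z)|\le C\eta(1+|y|^2+r^2).$$
*For almost every $z$ and every sequence $y_n\to0$,*
$$\eta^{-1}(a-a_0)(y_n,z)\to-\tfrac16\varphi(0)\,\mathbb E(u\cdot S)^3.$$

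One step has mean $hF(y)$ and second moment $h^2M(y)$, where $F(y)=\mathbb E[Za(y,Z)]$ and $M(y)=\mathbb E[ZZ^\top a(y,Z)]$. Define
$$k=\frac{\varphi(0)\,\mathbb E|Z|}{d},\qquad\zeta=\frac1\lambda-\frac{\lambda(d+1)}2,\qquad b=-\frac{\mathbb E[|S|^2S]}{2(d+2)}.$$
The vector $\mathbb E[|S|^2S]$ is the multivariate skewness of [14].

**Lemma 2.** *We have $F(y)=-ky+N(y)+\eta J(y)$. Here $N$ is odd, $|J(y)|\le C(1+|y|^2)$, and $J(y_n)\to kb$ whenever $y_n\to0$. Moreover, uniformly in $y$,*
$$N(y)=\frac{k|y|^2y}{2(d+2)}+O\big(|y|^5+\delta|y|^2+\delta^{7/4}\big),$$
$$M(y)=\big(\tfrac12+\delta k\zeta\big)\mathrm{Id}+O\big((\delta+\eta)|y|^2+\delta^{7/4}+\eta\big).$$

The chain is not close to the exact one, so its ergodicity must be proved directly. Put
$$s=(\delta+\eta^2)^{1/2},\qquad V(y)=\exp\sqrt{1+|y|^2/s^2},\qquad\|g\|_V=\sup|g|/V.$$

**Lemma 3.** *For large $n$, the kernel $P$ has a unique invariant distribution $\nu$, and $\nu(V^2)\le C$. If $\eta\le\delta$, then also*
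$$\|P^jg-\nu g\|_V\le Ce^{-c\delta j}\|g\|_V,\qquad j\ge0.\tag{3}$$

The constants in the main result are
$$\beta=\nabla f(\theta_0)^\top I^{-1/2}b,\qquad\sigma_n^2=\nabla f(\hat\theta_n)^\top I_n^{-1}\nabla f(\hat\theta_n),$$
$$A_d=\frac1{k^2}=\frac{4\pi\,\Gamma(\frac d2+1)^2}{\Gamma(\frac{d+1}2)^2},\qquad B=\sqrt{A_d}\,\Big[\frac2\lambda\Big(1-\frac{A_d}E\Big)+\frac\lambda4(A_d-4d-6)\Big].$$
In particular, $A_1=\pi^2$, $A_2=16$, and $A_d\sim2\pi d$ for large $d$.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (2), the bias of $\widehat\Pi f$ is $\beta/m+o(1/m)$, and*
$$\mathrm{MSE}(\widehat\Pi f)=\frac{\beta^2}{m^2}+\frac{\sigma_n^2}{nE}\Big(A_d+B\sqrt{\frac mn}\Big)+o\Big(\frac1{m^2}+\frac1{nE}\sqrt{\frac mn}\Big).\tag{4}$$

The remainder is small enough to locate the minimum in $m$, even though the leading variance term does not involve $m$.

**Corollary 1.** *Suppose in addition that $\beta\ne0$ and $E=o(n)$.*

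- ***Small subsamples.*** *If $m=o(\sqrt{nE})$, then $\mathrm{MSE}\sim\beta^2/m^2$.*
- ***A plateau.*** *If $m/\sqrt{nE}\to\infty$, then $\mathrm{MSE}\sim A_d\sigma_n^2/(nE)$, regardless of $m$ and $\lambda$.*
- ***The optimum.*** *Suppose that $\liminf B>0$. There are constants $m_0$ and $\varepsilon_0>0$ such that every minimizer of the MSE over $m_0\le m\le\varepsilon_0n$ satisfies*
$$m^\star\sim\Big(\frac{4\beta^2}{\sigma_n^2B}\Big)^{2/5}n^{3/5}E^{2/5},\qquad\mathrm{MSE}^\star=\frac{A_d\sigma_n^2}{nE}+(5+o(1))\frac{\beta^2}{(m^\star)^2}.\tag{5}$$

Equating the squared bias with the variance gives $m\asymp\sqrt{nE}$. This usual rule finds only the start of the plateau, and the minimizer is larger by a factor of order $(n/E)^{1/10}$.

**Remark 1.** Watson's inequality $\Gamma(x+1)^2>(x+\frac14)\Gamma(x+\frac12)^2$ for $x>0$ [15] gives
$$A_d>\pi(2d+1).\tag{6}$$
Hence $A_d>4d+6$ for $d\ge2$, and the condition on $B$ then holds for every $\lambda$ once $E\ge A_d$. For $d=1$, positivity of $B$ means $\lambda^2<8(1-\pi^2/E)/(10-\pi^2)$. For $d\ge2$ and $E>A_d$, the proposal scale that minimizes $B$ satisfies
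$$\lambda^2=\frac{8(1-A_d/E)}{A_d-4d-6}.$$

**Remark 2.** Accurate averages do not mean that the chain samples the posterior. For $m\ge\sqrt n$, Equation (A7) shows that its stationary covariance is asymptotic to $\frac14\lambda\sqrt{A_d}\,(nm)^{-1/2}I^{-1}$. This is much larger than the posterior covariance.

### 2.3. Example: Logistic Regression

Consider a correctly specified logistic regression with a Cauchy or flat prior. Let the covariates $x$ be i.i.d. and bounded, with a nonsingular second moment. If $d=1$, assume that $x$ has a density.

Assumption 1 is immediate. Root-$n$ consistency of $\hat\theta_n$, the information identity, and the law of large numbers give Assumption 2 in probability. More precisely, there are sets of datasets with probability arbitrarily close to one such that every sequence chosen from them satisfies the assumption. Our expansions therefore hold in probability.

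Let $w(t)=e^t/(1+e^t)^2$, so that $I(\theta)=\mathbb E[w(x\cdot\theta)xx^\top]$. The conditional third central moment of the response is $w'(x\cdot\theta_0)$. Thus
$$I^{1/2}\,\mathbb E[|S|^2S]=\mathbb E\big[w'(x\cdot\theta_0)(x^\top I^{-1}x)\,x\big]=\nabla\log\det I(\theta_0),$$
and the leading bias of the estimated posterior mean is
$$-\frac{I^{-1}\nabla\log\det I(\theta_0)}{2(d+2)\,m}.$$
Since $tw'(t)<0$ for $t\ne0$, we have $\theta_0\cdot\nabla\log\det I(\theta_0)<0$ whenever $\theta_0\neq0$. The bias vector is therefore nonzero for every nonzero true parameter. Summing (4) over coordinates gives (5) for the posterior mean vector, with $\beta^2=|I^{-1/2}b|^2$ and $\sigma_n^2=\operatorname{tr}I_n^{-1}$.

## 3. Comparison with the Exact MH

By Corollary 1, the optimized approximate algorithm has the same error rate as the exact one, so the comparison depends on constants. The asymptotic variance of well-scaled random walk MH is known to be of order $d$ [16]. We need an explicit bound that lies below $A_d$ in every dimension.

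**Theorem 2.** *Under Assumptions 1 and 2, run the exact algorithm from $\Pi$ for $E=E_n\ge1$ iterations, using (1) with $\lambda=2/\sqrt d$. Then*
$$\mathrm{MSE}_{\rm exact}\le\frac{D_d\sigma_n^2+o(1)}{nE},\qquad D_d=\frac{2(d+2)(1+1/d)^d}{(1+(d+1)^{-2})^{d/2+1}}-1,$$
*and $D_d<A_d$ for every $d\ge1$. Consequently, if $\beta\neq0$, then the approximate algorithm with any fixed $\lambda$ and any $m$ satisfying (2) obeys*
$$\liminf\frac{\mathrm{MSE}_{\rm approx}}{\mathrm{MSE}_{\rm exact}}\ge\frac{A_d}{D_d}>1.$$

This comparison depends on the cost model of [9]. The exact algorithm reuses the likelihood at the current state, whereas a fresh subsample must be evaluated at both states.

## 4. Conclusions and Future Work

When $m\ll n$, the skewness of the score determines the bias of the approximate MH algorithm. The subsample size affects its variance only at second order. Balancing these two effects gives the optimum (5). The minimum is shallow, since the relative excess over the plateau is of order $(E/n)^{1/5}$.

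The results are asymptotic and assume a stationary start, which enters the dependence of $B$ on $E$. The optimization excludes $m<m_0$ and $m>\varepsilon_0n$. Natural extensions include these ranges, misspecified models, and control variates built around an inaccurate pilot estimate.

## Appendix A. Proofs of Main Results

We first record two classical tools in the uniform forms that we need. We then prove the three lemmas, Theorem 1 and its corollary, and Theorem 2.

**Proposition A1** (Esseen; see [17], Section XVI.4). *Let $X_n$ be uniformly bounded variables with mean zero and variance one, converging in law to a non-lattice variable $X$. Let $T_n$ be the sum of $m\to\infty$ independent copies of $X_n$, divided by $\sqrt m$. Then, uniformly in $t$,*
$$\mathbb P(T_n\ge-t)=\Phi(t)-\frac{\mathbb EX^3}{6\sqrt m}(1-t^2)\varphi(t)+o(m^{-1/2}).$$

The proof for a fixed law applies to this array. Use the smoothing inequality with cutoff $R\sqrt m$, at a cost of $O(1/(R\sqrt m))$. Frequencies below $\varepsilon\sqrt m$ contribute $o(m^{-1/2})$ by Taylor expansion. The characteristic functions of $X_n$ converge locally uniformly, so their moduli stay below a constant less than one on $[\varepsilon,R]$. The remaining frequencies are therefore exponentially negligible. Finally, let $R\to\infty$.

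**Proposition A2** (Harris; see [18]). *Let a kernel $Q$ have invariant law $\nu$, and suppose that $QV\le\rho V+C_0$ with $V\ge1$ and $\rho<1$. Suppose that $\|Q(y,\cdot)-Q(y',\cdot)\|_{\rm TV}\le1-\alpha$ whenever $V(y)+V(y')\le4C_0/(1-\rho)$. Then $\|Q^jg-\nu g\|_V\le Ce^{-cj}\|g\|_V$, with constants depending only on $\rho$, $C_0$, and $\alpha>0$.*

The version in [18] assumes a minorization, but overlap suffices. Indeed, a maximal coupling contracts the metric $(2+\kappa V(y)+\kappa V(y'))\mathbf 1_{y\ne y'}$ with $\kappa=\alpha/(2C_0)$.

Write $\psi_i(w)=\ell_i(\hat\theta_n+I_n^{-1/2}w)$ and $\bar\psi=n^{-1}\sum_i\psi_i$. Then $\nabla\bar\psi(w)=-w+O(|w|^2)$. By concavity, the radial derivative is nonincreasing along rays. Together with the derivative bounds, this gives
$$-\frac{w}{|w|}\cdot\nabla\bar\psi(w)\ge c\min(|w|,1)\ge c'|\nabla\bar\psi(w)|.\tag{A1}$$

**Proof of Lemma 1.** Define
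$$q_i=\int_0^1u\cdot\nabla\psi_i\big(\eta(y+thz)\big)\,dt,\qquad T=\eta\sum_{j=1}^mq_{U_j}.$$
The estimated log-likelihood ratio equals $\lambda rT/\delta$, and the log-prior ratio is $O(\eta hr)$. Acceptance can therefore be represented as the event
$$T+\frac{\delta\xi}{\lambda r}+O(\eta\delta^2)\ge0,\tag{A2}$$
where the last term is deterministic given $(y,z)$.

The $q_i$ are uniformly bounded, and $|q_i-u\cdot S_i|\le C\eta(|y|+hr)$. Since $n^{-1/2}=\eta\delta$, the mean and standard deviation of $T$ are
$$\mathbb ET=-u\cdot y-\frac{hr}2+O\big(\eta(|y|^2+h^2r^2)\big),\qquad\varsigma=1+O\big(\eta(|y|+hr+\delta)\big).$$
For the first claim, we may assume that $\eta(1+|y|^2+r^2)$ is small, so that $\varsigma\in[1/2,2]$. The claim follows from the Berry–Esseen theorem, applied conditionally on $\xi$, and from $\sup_t|\Phi(t/\varsigma)-\Phi(t)|\le C|\varsigma-1|$.

For the second claim, we check that $u\cdot S$ is non-lattice for almost every $u$. This is assumed when $d=1$. When $d\ge2$, the support of $S$ contains three non-collinear points $x_0,x_1,x_2$, because $S$ has identity covariance. If $u\cdot S$ is lattice, then $u\cdot(x_1-x_0)$ and $u\cdot(x_2-x_0)$ are rationally dependent. This confines $u$ to countably many hyperplanes.

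Fix $z$ outside this null set, and let $y_n\to0$. The error terms in $\mathbb ET$ and $\varsigma$ are $o(\eta)$, and the empirical law of the $q_i$ converges to that of $u\cdot S$. For each $\xi$, the standardized threshold in (A2) tends to zero. Proposition A1 and dominated convergence in $\xi$ give the result. □

**Proof of Lemma 2.** Set $N(y)=\mathbb E[Za_0(y,Z)]+ky$ and $J(y)=\eta^{-1}\mathbb E[Z(a-a_0)(y,Z)]$. Since $a_0(-y,-z)=a_0(y,z)$, the function $N$ is odd. For Gaussian $Z$, the variables $r$ and $u$ are independent, with
$$\mathbb E[u(u\cdot x)]=\frac xd,\qquad\mathbb E[u(u\cdot x)^3]=\frac{3|x|^2x}{d(d+2)},\qquad\mathbb Er^3=(d+1)\mathbb Er.\tag{A3}$$
The claims about $J$ follow from Lemma 1, dominated convergence, and (A3).

Put $t=-u\cdot y$ and $\omega=\delta\xi/(\lambda r)-hr/2$. Using $\min(|\omega|,\omega^2)\le|\omega|^{7/4}$, we obtain
$$\Phi(t+\omega)=\Phi(t)+\varphi(0)\omega+O\big(t^2|\omega|+|\omega|^{7/4}\big).$$
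The remainder, multiplied by $r$ or $r^2$, has expectation $O(\delta|y|^2+\delta^{7/4})$. This holds even for $d=1$, since $\mathbb Er^{-3/4}<\infty$.

For $N$, use (A3), $\mathbb E[Z\omega]=0$, and $\Phi(t)=\frac12+\varphi(0)(t-t^3/6)+O(|t|^5)$. For $M$, the term $\Phi(t)-\frac12$ vanishes by symmetry, while $\varphi(0)\mathbb E[ZZ^\top\omega]=\delta k\zeta\,\mathrm{Id}$. Lemma 1 bounds the contribution of $a-a_0$. □

**Proof of Lemma 3.** *Step 1: Inward drift.* We show that
$$y\cdot F(y)\le-c\min(|y|,|y|^2)+Cs^2.\tag{A4}$$
Suppose first that $|y|>R$, and put $g=\eta^{-1}\nabla\bar\psi(\eta y)$. For large $m$, (A1) gives $|g|\ge cR$ and $g\cdot y\le-c|g||y|$, with $c$ independent of $R$. We have $\mathbb ET=u\cdot g+O(hr)$ and $\operatorname{Var}T\le C$. Markov's inequality applied to (A2) yields
$$|a(y,z)-\mathbf 1_{u\cdot g>0}|\le\min\Big(1,\frac{C(1+r+1/r)}{|u\cdot g|}\Big).$$
By dominated convergence, $F(y)$ is uniformly close to $\mathbb E[Z\mathbf 1_{u\cdot g>0}]=\varphi(0)g/|g|$ when $R$ is large. Fix $R$ so that $y\cdot F(y)\le-c|y|$ for $|y|>R$.

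For $|y|\le R$, Lemma 1 gives
$$|a(y,z)-\Phi(-u\cdot y)|\le C\big[\eta(1+r^2)+\delta r+\min(1,\delta/r)\big].\tag{A5}$$
Since $t(\Phi(t)-\frac12)\ge ct^2$ on $[-R,R]$, we get $y\cdot F(y)\le-c|y|^2+C(\eta+\delta)|y|$. This proves (A4).

*Step 2: Moments.* Let $p\in\{1,2\}$ and $x=y/s$. We have $\|\nabla^2V^p\|\le Cs^{-2}V^p$, $h/s^2\le\lambda$, and $V^p(y+thz)\le V^p(y)e^{Cr}$ for $0\le t\le1$. Taylor's formula and (A4) give
$$PV^p-V^p\le hV^p\Big[C-c\,\frac{\min(|x|/s,|x|^2)}{\sqrt{1+|x|^2}}\Big].$$
As $s\to0$, the bracket is at most $-1$ outside a fixed ball in $x$. Hence
$$PV^p\le(1-h)V^p+Ch.\tag{A6}$$
The function $a$ is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. The geometric drift criterion ([19], Theorem 15.0.1) gives a unique invariant law with $\nu(V^2)<\infty$. Integrating (A6) gives $\nu(V^2)\le C$.

*Step 3: Mixing.* Suppose that $\eta\le\delta$, and set $\tau=\lceil1/\delta\rceil$. By (A6), $P^\tau V\le e^{-\lambda}V+C_0$. The starting points for which Proposition A2 requires overlap satisfy $|y|\le C\sqrt\delta$.

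From such a point, let $\mathbb Q_y$ be the law of the lazy walk $Y_{t+1}=Y_t+hZ_t\mathbf 1_{\epsilon_t=1}$, where the $\epsilon_t$ are independent fair signs. The law of the first $\tau$ proposals and decisions of our chain has density
$$\mathcal L=\prod_{t<\tau}(1+\epsilon_t\Delta_t),\qquad\Delta_t=2a(Y_t,Z_t)-1,$$
with respect to $\mathbb Q_y$. Under $\mathbb Q_y$, the walk is a martingale with $\mathbb E|Y_\tau|^2\le C\delta$. Using (A5), $|\Delta_t|\le1$, and $\mathbb P(r\le x)\le Cx$, we find $\mathbb E\Delta_t^2\le C\delta$. Thus
$$\mathbb E\Big(\sum_{t<\tau}\epsilon_t\Delta_t\Big)^2=\mathbb E\sum_{t<\tau}\Delta_t^2\le C.$$

Fix $\varepsilon>0$. For small $\varepsilon'>0$ and large $n$, Doob's inequality and a union bound show that
$$|Y_t|\le1,\qquad\varepsilon'\delta\le|Z_t|\le\delta^{-1/4}\qquad\text{for all }t<\tau$$
with probability at least $1-\varepsilon/2$. On this event, $a_0$ stays away from $0$ and $1$, and $|a-a_0|\le C\sqrt\delta$. Consequently, $\log\mathcal L\ge\sum\epsilon_t\Delta_t-C_\varepsilon\sum\Delta_t^2$. It follows that $\mathbb Q_y(\mathcal L\ge c_\varepsilon)\ge1-\varepsilon$ for some $c_\varepsilon>0$. For every Borel set $D$, therefore,
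$$P^\tau(y,D)\ge c_\varepsilon\big(\mathbb Q_y(Y_\tau\in D)-\varepsilon\big).$$

With probability at least $1/2$, the lazy walk makes at least $\tau/2$ moves. Given their number, its endpoint is then Gaussian with variance of order $\delta$. Its law thus dominates $\alpha_0$ times the uniform law on $\{|y|\le\sqrt\delta\}$, for a fixed $\alpha_0>0$.

One of $D$ and $D^c$ has uniform measure at least $1/2$. Taking $\varepsilon=\alpha_0/4$, that set receives $P^\tau$-mass at least $c_\varepsilon\alpha_0/4$ from all the starting points in question. This is the required overlap. Proposition A2, together with $P^jV\le CV$ for intermediate times, proves (3). □

**Proof of Theorem 1.** Let $(Y_t)$ be the stationary chain, $\bar Y$ its average over $K$ steps, and $\mathbf e$ a unit vector. All estimates are uniform in $\mathbf e$. Put $\gamma=hk$, and note that $K^{-1}=(2\delta^2/E)(1+O(\delta^2))$. By passing to subsequences, we may treat the cases $\eta>\delta$ and $\eta\le\delta$ separately.

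Write $O_*(\epsilon)$ for a function bounded by $C\epsilon(1+|y|/s)^C$. Such a function is $O(\epsilon)$ both in $\|\cdot\|_V$ and in the $L^2(\nu)$ norm $\|\cdot\|_2$. Lemmas 2 and 3 give
$$N=O_*(s^3),\qquad\|J-kb\|_2\to0.$$

*Step 1: The stationary mean.* We claim that $\nu y=\eta b+o(\eta)$. Since $\nu F=0$, it suffices to prove $\nu N=o(\eta)$. If $\eta>\delta$, this follows from $s^3=O(\eta^{3/2})$.

If $\eta\le\delta$, we use the oddness of $N$. The reflected chain $(-Y_t)$ has a kernel $\tilde P$, an invariant law $\tilde\nu$, and acceptance function $a(-y,-z)$. By Lemma 1 and the symmetry of $a_0$,
$$|a(-y,-z)-a(y,z)|\le C\eta(1+|y|^2+r^2).$$
Let $g=\sum_{j\ge0}(P^jN-\nu N)$. Then $g-Pg=N-\nu N$, and (3) gives $\|g\|_V\le C\sqrt\delta$. Therefore
$$-2\nu N=\tilde\nu N-\nu N=\tilde\nu(\tilde P-P)g=O(\eta\sqrt\delta),$$
which proves the claim.

In Steps 2–4 we prove
$$\operatorname{Var}(\mathbf e\cdot\bar Y)=\frac{\delta^2}E(A_d+B\delta)+o\Big(\eta^2+\frac{\delta^3}E\Big).\tag{$*$}$$

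*Step 2: The case $\eta>\delta$.* Let $\mu_t=Y_{t+1}-Y_t-hF(Y_t)$. These are martingale differences with $\mathbb E(\mathbf e\cdot\mu_t)^2=h^2(\frac12+o(1))$. Summation gives
$$\bar Y=\frac1{\gamma K}\sum_{t<K}\mu_t-\frac{Y_K-Y_0}{\gamma K}+\frac1{kK}\sum_{t<K}(N+\eta J)(Y_t).$$
The first term has variance $(A_d+o(1))\delta^2/E=O(\eta^2)$ in direction $\mathbf e$. In $L^2$, the second is $O(s\delta)=o(\eta)$, and the third is $\eta b+o(\eta)$. The variance is thus $A_d\delta^2/E+o(\eta^2)$. Since $\delta^3=o(\eta^2)$, this proves $(*)$.

*Step 3: The asymptotic variance when $\eta\le\delta$.* Now $s\asymp\sqrt\delta$, $F=-ky+O_*(\delta)$, and $M=\frac12\mathrm{Id}+O_*(\delta)$. Stationarity of $yy^\top$ gives $\nu(yF^\top+Fy^\top)+h\,\nu M=0$. Hence
$$\nu(yy^\top)=v\,\mathrm{Id}+O(\delta^{3/2}),\qquad v=\frac h{4k}.\tag{A7}$$

We solve the Poisson equation approximately with a cubic polynomial. For $\chi(y)=|y|^2y$, we have $D\chi(y)y=3\chi(y)$, and the componentwise Laplacian is $2(d+2)y$. Taylor's formula gives
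$$P\chi-\chi=-3\gamma\chi+\tfrac12h^2(d+2)y+hO_*(\delta^2).$$
Set $G(y)=y+\chi(y)/(6(d+2))$. The cubic term in Lemma 2 then cancels, leaving
$$k\Big(1-\frac v3\Big)y=\frac{G-PG}h+\eta kb+\mathcal R,\qquad\mathcal R=\eta(J-kb)+O_*(\delta^{7/4}).\tag{A8}$$

Let $\mathcal V(g)=\sum_{j\in\mathbb Z}\operatorname{Cov}(g(Y_0),g(Y_{|j|}))$ denote the asymptotic variance. Its square root is a seminorm that vanishes on constants. By (3) and the Cauchy–Schwarz inequality, $\mathcal V(g)\le C\delta^{-1}\|g\|_2\|g\|_V$. Since $\|\mathcal R\|_2=o(\eta+\delta^{3/2})$ and $\|\mathcal R\|_V=O(\eta+\delta^{3/2})$,
$$\sqrt{\mathcal V(\mathbf e\cdot\mathcal R)}=o(\delta+\eta\delta^{-1/2}).\tag{A9}$$

Up to boundary terms, the partial sums of $(G-PG)(Y_t)$ are those of the martingale differences $G(Y_{t+1})-PG(Y_t)$. Thus
$$\mathcal V\big(\mathbf e\cdot(G-PG)\big)=\mathbb E\big[\mathbf e\cdot(G(Y_1)-G(Y_0))\big]^2-\|\mathbf e\cdot(PG-G)\|_2^2.$$
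To evaluate the first term, use
$$G(y+hz)-G(y)=h\Big(\mathrm{Id}+\frac{|y|^2\mathrm{Id}+2yy^\top}{6(d+2)}\Big)z+O(h^2|y|r^2+h^3r^3).$$
By Lemma 2 and (A7), that term equals $h^2[\frac12+\delta k\zeta+v/6+O(\delta^{3/2}+\eta)]$. By (A7) and (A8), the subtracted term equals $h^2[k^2v+O(\delta^{3/2})]$. Combining these values with (A8) and (A9) gives
$$\mathcal V(\mathbf e\cdot y)=\frac{A_d}2\big(1+v+2\delta k\zeta-2k^2v\big)+o(\delta+\eta\delta^{-1/2}).\tag{A10}$$

*Step 4: The finite run when $\eta\le\delta$.* Put $\varrho_j=\operatorname{Cov}(\mathbf e\cdot Y_0,\mathbf e\cdot Y_j)$. Then
$$\operatorname{Var}(\mathbf e\cdot\bar Y)=\frac{\mathcal V(\mathbf e\cdot y)}K-\frac2{K^2}\sum_{j\ge1}\min(j,K)\varrho_j.$$
From $F=-ky+O_*(\delta)$ we get $\varrho_{j+1}=(1-\gamma)\varrho_j+O(h\delta^{3/2})$. Hence $\varrho_j=v(1-\gamma)^j+O(\delta^{3/2})$ uniformly in $j$. Also, $|\varrho_j|\le C\delta e^{-c\delta j}$ by (3).

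Apply the first estimate for $j\le R/\delta$ and the second for larger $j$. Let $n\to\infty$ and then $R\to\infty$. Since $K\delta\to\infty$,
$$\frac2{K^2}\sum_{j\ge1}\min(j,K)\varrho_j\sim\frac{2v}{\gamma^2K^2}\sim\frac{\delta^3}{E}\cdot\frac{2A_d^{3/2}}{\lambda E}.$$
Substitution of $v$ and $\zeta$ gives
$$A_d(v+2\delta k\zeta-2k^2v)=\delta\sqrt{A_d}\,\Big[\frac2\lambda+\frac\lambda4(A_d-4d-6)\Big].$$
These are the terms of $B$. After division by $K$, the remainder in (A10) is $o(\delta^3/E+\eta\delta^{3/2}/E)$. Because $\eta\delta^{3/2}/E\le\eta^2+\delta^3/E$, we obtain $(*)$.

*Step 5: Return to $f$.* Let $w=I_n^{1/2}(\theta-\hat\theta_n)$. By (A1), the log-posterior minus its value at $w=0$ lies between
$$-Cn|w|^2-C|w|\quad\text{and}\quad-cn\min(|w|,|w|^2)+C|w|.$$
Thus $\Pi|w|^2=O(1/n)$. Integration by parts gives $n\,\Pi(\nabla\bar\psi)=O(1)$, so $\Pi w=O(1/n)$. Consequently, $\Pi f=f(\hat\theta_n)+O(1/n)$.

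Choose $\mathbf e$ with $\sigma_n\mathbf e=I_n^{-1/2}\nabla f(\hat\theta_n)$. Taylor's formula gives
$$\eta^{-1}\big(\widehat\Pi f-f(\hat\theta_n)\big)=\sigma_n\,\mathbf e\cdot\bar Y+O_{L^2}(\eta s^2).$$
Step 1 now yields the stated bias. The remainder changes the variance of the right side by $O(\eta s^2(\eta+\delta/\sqrt E))=o(\eta^2+\delta^3/E)$. Multiplying $(*)$ by $\eta^2\sigma_n^2$ and adding the squared bias proves (4). □

**Proof of Corollary 1.** Since $\beta\ne0$, the sequence $\sigma_n$ has a positive limit. The first two claims follow directly from (4). For the third, put
$$\Psi(m)=\beta^2m^{-2}+\sigma_n^2B\,m^{1/2}n^{-3/2}E^{-1}.$$
Its minimizer $\bar m$ is the expression for $m^\star$ in (5), and
$$\Psi(x\bar m)=\beta^2\bar m^{-2}(x^{-2}+4\sqrt x).$$

By Theorem 1, the excess $\mathrm{MSE}-A_d\sigma_n^2/(nE)$ is asymptotic to $\Psi(m)$ along every sequence satisfying (2). It is therefore at least $\Psi(m)/2$ on some range $m_0\le m\le\varepsilon_0n$. Otherwise, counterexamples with $m_0=j$ and $\varepsilon_0=1/j$ would form a sequence contradicting the theorem.

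Because $E=o(n)$, the choice $\lceil\bar m\rceil$ satisfies (2). Comparison with this choice shows that $m^\star/\bar m$ stays bounded away from zero and infinity. Theorem 1 then applies along $m^\star$. The function $x^{-2}+4\sqrt x$ has its unique minimum, equal to $5$, at $x=1$. This proves (5). □

**Proof of Theorem 2.** *Step 1: Reduction to a Gaussian target.* Use the coordinates $x=\sqrt n\,I_n^{1/2}(\theta-\hat\theta_n)$. The log-acceptance ratio is $\lambda z\cdot g+O(r+r^2)$, where $g=\sqrt n\,\nabla\bar\psi(x/\sqrt n)$. Step 1 of the proof of Lemma 3 therefore shows that the mean radial increment is at most $-c$ outside a fixed ball.

For $V_\varepsilon(x)=\exp(\varepsilon\sqrt{1+|x|^2})$, Taylor's formula bounds the expected relative change there by $-c\varepsilon+C(\varepsilon^2+\varepsilon/|x|)$. For small $\varepsilon$, both $V_\varepsilon$ and $V_\varepsilon^2$ thus satisfy geometric drift conditions uniformly in $n$. Balls are uniformly small, because the acceptance probability is bounded below on bounded sets. Proposition A2 applies with constants independent of $n$. The same argument applies to the chain with target $\mathcal N(0,\mathrm{Id})$, for which $g=-x$.

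The rescaled posterior converges to $\mathcal N(0,\mathrm{Id})$ in total variation, by the density bounds in Step 5 above. The acceptance probabilities converge locally uniformly. The function $\sqrt n(f(\theta)-f(\hat\theta_n))$ is bounded by $C(1+|x|^2)$ and converges locally uniformly to a linear function.

Its autocovariances therefore converge, and they are dominated by a geometric sequence. By rotational symmetry, the limits are $(\lim\sigma_n^2)\varrho_j$, where $\varrho_j$ now denotes the autocovariance of $x_1$ for the Gaussian chain. Random walk MH with Gaussian proposals is a positive operator ([20], Lemma 3.1), so $\varrho_j\ge0$. With $\Lambda=\sum_{j\ge0}\varrho_j$, it follows that, uniformly in $E$,
$$nE\cdot\mathrm{MSE}_{\rm exact}\le\sigma_n^2(2\Lambda-1)+o(1).$$

*Step 2: A bound for the Gaussian chain.* We use a flow argument in the manner of Thomson's principle. Let $P_\infty$ be the Gaussian kernel and $G_\infty=\sum_{j\ge0}P_\infty^jx_1$. Let $\mu(dx,dx')$ be the stationary sub-probability measure of accepted moves. Reversibility gives
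$$\Lambda=\mathbb E[X_1G_\infty(X)]=\frac12\int\big(G_\infty(x')-G_\infty(x)\big)^2d\mu.$$

Put $t=1/(d+1)$, so that $\lambda^2=4t/(1-t)$. Take independent $H\sim\mathcal N(0,4t\,\mathrm{Id})$ and $W\sim\mathcal N(0,(1-t)\mathrm{Id})$. Both $X=W-H/2$ and $X'=W+H/2$ are standard normal. Moreover, $\mathbb E[H\mid X']=2tX'$ and $\mathbb E[H\mid X]=-2tX$. Hence
$$\mathbb E\big[H_1\big(G_\infty(X')-G_\infty(X)\big)\big]=4t\Lambda.$$
Since $\max(|X|^2,|X'|^2)=|W|^2+|H|^2/4+|H\cdot W|$, the law of $(X,X')$ has density
$$\mathcal D=(1-t)^{-d}\exp\Big(-\frac{t|W|^2}{2(1-t)}+\frac{|H\cdot W|}2\Big)$$
with respect to $\mu$. The Cauchy–Schwarz inequality gives $16t^2\Lambda^2\le2\Lambda\,\mathbb E[H_1^2\mathcal D]$.

Use $e^{|x|}\le e^x+e^{-x}$, and integrate first in $W$ and then in $H$:
$$\mathbb E[H_1^2\mathcal D]\le\frac{2\,\mathbb E\big[H_1^2\exp\big(\frac{(1-t)|H|^2}{8(1+t)}\big)\big]}{(1-t)^d(1+t)^{d/2}}=\frac{8t(1+t)}{(1-t)^d(1+t^2)^{d/2+1}}.$$
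Therefore $2\Lambda\le\mathbb E[H_1^2\mathcal D]/(4t^2)\le D_d+1$.

*Step 3: Comparison of the constants.* Directly, $D_1<7.6<\pi^2=A_1$. For general $d$, we have
$$\log(1+t)\le t,\qquad-d\log(1-t)\le1-\frac t2,\qquad\Big(\frac d2+1\Big)\log(1+t^2)\ge\frac t2.$$
These inequalities give $D_d\le2e(d+1)-1$. For $d\ge2$, this is less than $\pi(2d+1)$, and hence less than $A_d$ by (6).

Finally, when $\beta\ne0$, Equation (4) implies $\mathrm{MSE}_{\rm approx}\ge(1+o(1))A_d\sigma_n^2/(nE)$. This proves the last assertion. □
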